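# Sharp Wavenumber Thresholds for the Curse of Dimensionality in Neural Network Approximation of the Helmholtz Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the wavenumber $k$ can be before the curse of dimensionality (CoD) appears for the Dirichlet problem $\Delta u+k^2u=f$ on $(0,1)^d$. Kolmogorov high order deep neural networks (K-HOrderDNNs) were designed for such problems, but their theory assumes structure of the unknown solution, and the classical Feynman–Kac formula requires $k<\pi\sqrt d$. We show that for nonresonant $k$ the answer is governed by $\Gamma=2d^2/(\pi k^2)$. Let $|f|\le1$ and let the boundary data vanish. For every $\varepsilon\ge e^{-\Gamma}$, an $L^2$ error $O(\varepsilon)$ is reached with about $\varepsilon^{-2}$ evaluations of $f$ per point. It is also reached by a K-HOrderDNN of polynomial size whenever $f$ is a ReLU network of polynomial size. The constant $2/\pi$ is optimal: for $\sqrt d\ll k\ll d$ and any $\theta>0$, an error below $k^{-2}e^{-(1+\theta)\Gamma}$ requires exponentially many evaluations. Hence, for polynomially bounded $k$, every inverse polynomial accuracy has polynomial cost if and only if $k=o(d/\sqrt{\ln d})$. If one-way functions exist, the same threshold is exact for the size of networks of any depth and order, however their weights are chosen.

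**AMS subject classifications:** 68T07, 35J05, 41A63, 65C05.

**Key words:** Deep neural network, Helmholtz equation, curse of dimensionality, wavenumber threshold.

## 1 Introduction

Physics-informed neural networks (PINNs) [2] are attractive for high-dimensional partial differential equations because they need no mesh, but they have difficulty with oscillatory solutions. High order deep neural networks (HOrderDNNs) [3] address this with a layer of tensor product polynomials. Zhang et al. [1] replaced that layer by a shared univariate subnetwork. The resulting K-HOrderDNN performs well on oscillatory Poisson and Helmholtz problems in dimension ten. Its approximation theory avoids the CoD for the Kolmogorov–Lipschitz class of Lai and Shen [4], which is a hypothesis on the unknown solution. This leaves open the question behind the method: if the data of a high frequency equation in high dimensions are small networks, is the solution close to a small network?

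Positive answers are known for equations with a probabilistic representation. They include Black–Scholes equations [5], the Poisson equation [6, 7], and elliptic equations with drift and killing [8]. For the Helmholtz equation, that representation diverges once $k^2$ reaches the first Dirichlet eigenvalue [12], which is $\pi^2d$ on the cube. Wavenumber-robust network approximations are known for scattering in fixed dimension [9]. On the negative side, there are size lower bounds for shallow networks [10], and conditional bounds on the running time of solvers with network data [11]. None of these results relates the admissible wavenumber to the dimension.

In this paper we find that relation for the Helmholtz problem considered in [1]. The relevant quantity is
$$
\Gamma=\frac{2d^2}{\pi k^2}\qquad(\Gamma=\infty\text{ if }k=0).\tag{1.1}
$$
Our findings are as follows.

1. The CoD can be avoided far inside the indefinite regime. For bounded sources, every accuracy $\varepsilon\ge e^{-\Gamma}$ is reached at essentially the Monte Carlo rate, and by K-HOrderDNNs of polynomial size (Theorem 1). This includes $k=d^{0.9}$, where superexponentially many eigenvalues lie below $k^2$. If $k=O(\sqrt d)$, the restriction on $\varepsilon$ can be removed at polynomial cost (Theorem 2).

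2. The barrier $e^{-\Gamma}$ is sharp, including the constant in (1.1). Beyond it, every method that accesses the source through its values needs $e^{cd}$ of them, even if it takes new samples for each evaluation point (Theorem 3). This result is unconditional.

3. If one-way functions exist, the barrier also limits expressive power. For $k\gtrsim d/\sqrt{\ln d}$, there are bounded sources of polynomial size whose solutions have at least inverse polynomial norm, and for which every network of polynomial size has relative error at least $0.99$ (Theorem 4).

Section 2 fixes the setting and constructs the approximation. Section 3 gives the upper and lower bounds and collects the thresholds in Corollary 1. Sections 4 and 5 contain a discussion and a summary. Two proofs are deferred to the appendices.

## 2 Methodology

### 2.1 Review of the Helmholtz problem and K-HOrderDNN

Let $d\ge2$ and $\Omega=(0,1)^d$. For continuous $f,g$ on $\overline\Omega$, consider
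$$
\Delta u+k^2u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{2.1}
$$
We write $\|\cdot\|$ for the $L^2$ norm. For a random function $v$ we put $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$.

Let $A=-\Delta$ with zero Dirichlet conditions. Its eigenfunctions are $e_n=\prod_i\sqrt2\sin(\pi n_ix_i)$ with $n_i\ge1$, and its eigenvalues are $\pi^2|n|^2$. Let $P_j$ project onto the eigenvalue $\pi^2j$, and let $\Pi_E$ project onto the eigenvalues not exceeding $E$. We use the same symbols on cubes of every dimension.

Throughout, $k\ge0$ is *nonresonant*, meaning that
$$
|k^2-\pi^2j|\ge1\quad\text{for all integers }j\ge1.\tag{2.2}
$$
This admits about 80% of all values of $k^2$, including $k=0$ and the value $k=5$ used in [1]. If $u_g$ is the harmonic extension of $g|_{\partial\Omega}$, the solution is
$$
u=u_g+(A-k^2)^{-1}(k^2u_g-f),\qquad \|u\|\le K:=\|f\|_\infty+(1+k^2)\|g\|_\infty.\tag{2.3}
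$$
For $g=0$ we have $\|u\|\le\|f\|$, uniformly in $d$ and $k$.

A K-HOrderDNN of order $p$ has the form $\mathbf G(h_p(x_1),\dots,h_p(x_d))$, where $\mathbf G$ is a fully connected network. The subnetwork $h_p:[0,1]\to\mathbb R^{2d+1}$ starts with the $p+1$ Lagrange polynomials at the Gauss–Lobatto–Legendre nodes [1].

By a *network of size at most $S$* we mean a fully connected network, HOrderDNN or K-HOrderDNN, with ReLU or Tanh activation, having at most $S$ parameters, each of modulus at most $2^S$. *Polynomial size* means $S\le d^{O(1)}$. We write $\sigma$ for ReLU and use three elementary facts.

- **(N1)** A fully connected ReLU network is a K-HOrderDNN of any fixed order $p\ge1$, with polynomial overhead. Indeed, the Lagrange basis reproduces $x$, so $h_p(x)=(x,0,\dots,0)$ is allowed.
- **(N2)** A network of size $S$ can be evaluated on $\overline\Omega$ within $2^{-b}$ by a Boolean circuit of size $(dSb)^{O(1)}$. All intermediate values and Lipschitz constants are at most $2^{(dS)^{O(1)}}$, so polynomially many digits of the inputs and parameters suffice.
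- **(N3)** ReLU networks represent linear splines exactly. Through $4ab=(a+b)^2-(a-b)^2$, they approximate a product of $m$ numbers in $[-1,1]$ within $\varepsilon$ at size $(m/\varepsilon)^{O(1)}$.

### 2.2 Sampling methods and one-way functions

A *sampling method with budget $Q$* is a measurable, possibly randomized rule. Given $x\in\Omega$, it evaluates the data at no more than $Q$ adaptively chosen points and returns a real number $v(x)$. All other computation is free, and the error is $\|u-v\|_{\mathbb E}$. This covers pointwise Monte Carlo methods, as well as networks of any size trained on $Q$ collocation values. Let $Q(d,k,\varepsilon)$ be the least budget that achieves error $\varepsilon$ for $g=0$ and all continuous $f$ with $|f|\le1$.

The weights of an approximating network could depend on $f$ in ways that sampling cannot discover. To exclude this, we use the basic hypothesis of cryptography. A *one-way function* is a family of maps $H_n$ on $\{0,1\}^n$ computed by Boolean circuits of size $n^{O(1)}$, such that every circuit family of size $n^{O(1)}$ finds a preimage of $H_n(\xi)$, for uniform $\xi$, with probability $n^{-\omega(1)}$. This hypothesis enters only Theorem 4 and the necessity in Corollary 1(iii).

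### 2.3 The architecture of the approximation

Let $W$ be Brownian motion with generator $\Delta$, started at $0$. Put $X_t=x+W_t$, and let $\tau=\tau(x)$ be the exit time of $X$ from $\Omega$. We recall that [12]
$$
e^{-tA}\varphi(x)=\mathbb E[\varphi(X_t)\mathbf 1_{\tau>t}],\qquad u_g(x)=\mathbb E\,g(X_\tau).
$$
The weight $e^{k^2\tau}$ has infinite mean when $k^2\ge\pi^2d$, so we stop at a finite time $T$. With $s$ uniform on $[0,T]$ and independent of $W$, define
$$
Z(x)=e^{k^2\tau}g(X_\tau)\mathbf 1_{\tau\le T}-Te^{k^2s}f(X_s)\mathbf 1_{\tau>s}.\tag{2.4}
$$
The spectral theorem and (2.3) give
$$
u=u_g+\int_0^Te^{k^2t}e^{-tA}(k^2u_g-f)\,dt+e^{k^2T}e^{-TA}(u-u_g).
$$
By the Markov property, $e^{-tA}u_g=\mathbb E[g(X_\tau)\mathbf 1_{\tau>t}]$. Hence the three terms containing $u_g$ add up to $\mathbb E[e^{k^2\tau}g(X_\tau)\mathbf 1_{\tau\le T}]$, and
$$
u-\mathbb EZ=e^{k^2T}e^{-TA}u.\tag{2.5}
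$$

Our approximation is an average of independent copies of $Z$. As in [5, 6], fixing a good realization turns it into a network. This is simple on the cube because, for a fixed path, the set
$$
B_t=\{x\in\Omega:\tau(x)>t\}=\prod_{i=1}^d\Big(-\min_{[0,t]}W^i,\ 1-\max_{[0,t]}W^i\Big)
$$
is a box. The network will be a sum of translates of $f$ and $g$, each switched on by a box.

## 3 Theoretical analysis

In the indefinite regime, the remainder (2.5) generally blows up as $T\to\infty$. We will show that in high dimensions it first becomes very small, because bounded functions are almost orthogonal to all low Dirichlet modes. Two auxiliary lemmas quantify this. They concern the heat content of the unit interval, $q(t)=\int_0^1e^{-tA}1\,dx$. On $\Omega$ we have $\langle1,e^{-tA}1\rangle=q(t)^d$.

**Lemma 1.** *For all $t>0$, we have $1-4\sqrt{t/\pi}\le q(t)\le\exp(-4\sqrt{t/\pi})$.*

*Proof.* Let $R=\max_{[0,t]}W^1-\min_{[0,t]}W^1$ and $y=4\sqrt{t/\pi}$. Then $q(t)=\mathbb E(1-R)_+$. The reflection principle gives $\mathbb ER=y$ and $\mathbb ER^2\le8t=\pi y^2/2$. Since $1-R\le(1-R)_+\le(1-R/2)^2$,
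$$
1-y\le q(t)\le1-y+\pi y^2/8.
$$
If $y\le0.6$, the right side is at most $1-y+y^2/2-y^3/6\le e^{-y}$. If $y\ge0.6$, then $q(t)\le e^{-\pi^2t}=e^{-\pi^3y^2/16}\le e^{-y}$. ∎

**Lemma 2.** *Suppose that $E/d\to\infty$ and $\gamma:=2d^2/(\pi E)\to\infty$. Then $\|\Pi_E1\|\ge e^{-(1+o(1))\gamma}$ on $(0,1)^d$.*

*Proof.* We use the standard tilting argument for large deviations [13]. Let $Y$ take the value $\pi^2j/E$ with probability $\|P_j1\|^2$. Since $\gamma/E\to0$, Lemma 1 gives, for each fixed $\xi>0$,
$$
\gamma^{-1}\ln\mathbb Ee^{-\xi\gamma Y}=\gamma^{-1}d\ln q(\xi\gamma/E)\longrightarrow-\sqrt{8\xi}.
$$
Fix $\xi>2$ and tilt the law of $Y$ by $e^{-\xi\gamma Y}$. For the tilted expectation $\mathbb E_\xi$ and small $|z|$,
$$
\gamma^{-1}\ln\mathbb E_\xi e^{z\gamma Y}\longrightarrow\sqrt{8\xi}-\sqrt{8(\xi-z)}.
$$
The derivative of this limit at $z=0$ is $\sqrt{2/\xi}<1$. Chernoff's inequality therefore shows that $Y\to\sqrt{2/\xi}$ in tilted probability. Undoing the tilt,
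$$
\|\Pi_E1\|^2=\mathbb P(Y\le1)\ge\exp\big(\gamma[\xi\sqrt{2/\xi}-\sqrt{8\xi}-o(1)]\big)=e^{-(\sqrt{2\xi}+o(1))\gamma}.
$$
Letting $\xi\downarrow2$ proves the claim. ∎

We begin with the upper bound.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. Suppose that $\varepsilon\ge e^{-\Gamma}$.*

*(a) Let $T=\pi L^2/(2d^2)$. The average $v$ of $M=\lceil4(1+L^2)^2\varepsilon^{-2}\rceil$ independent copies of (2.4) is a sampling method with budget $2M$, and $\|u-v\|_{\mathbb E}\le2K\varepsilon$.*

*(b) Let $f,g$ be fully connected ReLU networks of size at most $S$. Suppose that $|f|,|g|\le1$ and that $g$ is $\Lambda$-Lipschitz on $\overline\Omega$. Then some ReLU K-HOrderDNN $v$ of size $(dS(1+\Lambda)/\varepsilon)^{O(1)}$ satisfies $\|u-v\|\le(2K+1)\varepsilon$. The exponent is absolute.*

*Proof.* **Step 1: Bias.** Our choice of $T$ gives $d\sqrt{2T/\pi}=L$ and $k^2T=L^2/\Gamma\le L$. The semigroup preserves positivity and commutes with the resolvent. Hence (2.2), (2.3) and Lemma 1 give
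$$
\|e^{-TA}u\|\le K\|e^{-TA}1\|=Kq(2T)^{d/2}\le Ke^{-2L}.
$$
By (2.5), $\|u-\mathbb EZ\|\le K\varepsilon$.

**Step 2: Variance.** For $t\le T$ we have $k^2t\le d\sqrt{2t/\pi}$, so Lemma 1 gives $e^{2k^2t}q(t)^d\le1$. The source term in (2.4) therefore has mean square norm at most
$$
T\|f\|_\infty^2\int_0^Te^{2k^2t}q(t)^d\,dt\le T^2\|f\|_\infty^2.
$$
For the boundary term, use
$$
e^{2k^2\tau}\mathbf 1_{\tau\le T}\le1+\int_0^T2k^2e^{2k^2t}\mathbf 1_{\tau>t}\,dt.
$$
Its mean square norm is then at most $(1+2L)\|g\|_\infty^2$. Thus $\|Z\|_{\mathbb E}\le2(1+L^2)K$ and $\|v-\mathbb EZ\|_{\mathbb E}\le K\varepsilon$. This proves (a).

**Step 3: The network.** Put $t_l=lT/n$ and replace the boundary term of $Z$ by
$$
\sum_{l=0}^{n-1}e^{k^2t_l}g(x+W_{t_l})\big(\mathbf 1_{B_{t_l}}(x)-\mathbf 1_{B_{t_{l+1}}}(x)\big).
$$
This changes $Z$ by at most $\varepsilon^{-1}(L/n+\Lambda R_n)$, where $R_n=\max_l\max_{t\in[t_l,t_{l+1}]}|W_t-W_{t_l}|$. Doob's inequality gives $\mathbb ER_n^4\le Cn(dT/n)^2$. Hence some $n\le(d(1+\Lambda)/\varepsilon)^{O(1)}$ makes the change at most $\varepsilon/2$ in $\|\cdot\|_{\mathbb E}$.

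Some realization of the modified average is therefore within $(2K+\frac12)\varepsilon$ of $u$. It has at most $M(2n+1)$ terms $c\,\mathbf 1_B(x)\varphi(x+y)$. Here $\varphi\in\{f,g\}$, $|c|\le(1+T)/\varepsilon$, and $B=\prod_i(a_i,b_i)$ is a nonempty box in $\Omega$ with $B+y\subset\Omega$.

For each term, let $\bar\varphi(x)$ be $\varphi(x+y)$ clipped to $[-1,1]$, and put
$$
\psi(x)=\delta^{-1}\sum_i\big[\sigma(a_i-x_i)+\sigma(x_i-b_i)\big].
$$
The ReLU network $\sigma(\bar\varphi-\psi)-\sigma(-\bar\varphi-\psi)$ is bounded by $1$. It equals $\mathbf 1_B(x)\varphi(x+y)$ outside a set of measure at most $2d\delta$. An inverse polynomial $\delta$ makes the total additional error at most $\varepsilon/2$. Now (N1) gives (b). ∎

No smoothness of $f$ enters Theorem 1, so high frequencies in the source cost nothing beyond representing the source. When $k^2$ is at most a fixed multiple of the first eigenvalue, all accuracies are available. The proof is in Appendix A.

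**Theorem 2.** *Let $K_0\ge1$ and $k\le K_0\sqrt d$. For every $\varepsilon\in(0,1/2]$, some sampling method with budget $\varepsilon^{-O(1)}$ has error at most $2K\varepsilon$, and the conclusion of Theorem 1(b) holds for the data described there. The exponents depend only on $K_0$.*

We turn to lower bounds. They use the unitary group $U_t=\sum_je^{-2\pi\mathrm ijt}P_j$, which acts separately on the factors of a tensor product. For $0<h<1/4$, define on $[0,1]$
$$
\chi_0(x)=\sigma\big(\min\{1,\ x/h,\ (\tfrac12-x)/h\}\big),\qquad\chi_1(x)=\chi_0(1-x).
$$
Put $\alpha=\chi_0+\chi_1$ and $\beta=\chi_0-\chi_1$. Then $\alpha\perp\beta$, $\|\alpha\|^2=\|\beta\|^2=1-8h/3$, and $\|\alpha'\|^2=4/h$.

The next lemma shows that $U_t$ mixes the two bumps, except near finitely many times. Such exceptional times are familiar from the Talbot effect [14].

**Lemma 3.** *Let $0<\eta<1$, $\mathcal T=\{t\in[0,1]:|\sin8\pi t|\ge\eta\}$ and $\rho=(1-\eta^4/256)^{1/2}$. If $h$ is sufficiently small in terms of $\eta$, then for all $t\in\mathcal T$,*
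$$
\big\|\max(|U_t\chi_0|,|U_t\chi_1|)\big\|\le\rho\|\alpha\|,\qquad\int_0^1|U_t\alpha|\,|U_t\beta|\,dx\le\rho\|\alpha\|^2.
$$

*Proof.* As $h\to0$, the functions $\alpha$ and $\beta$ converge in $L^2$ to
$$
\alpha_*=1=\sum_{j\text{ odd}}\frac{2\sqrt2}{\pi j}e_j,\qquad\beta_*=\operatorname{sign}(\tfrac12-x)=\sum_{j\text{ odd}}\frac{2\sqrt2}{\pi j}e_{2j}.
$$
We have $\int_0^1e_je_l\cos2\pi x\,dx=\frac12(\mathbf 1_{|j-l|=2}-\mathbf 1_{j=l=1})$. Hence $\int|U_t\beta_*|^2\cos2\pi x\,dx=0$. Since $\sum_{j\text{ odd}}\frac1{j(j+2)}=\frac12$, we also get
$$
\int_0^1|U_t\alpha_*|^2\cos2\pi x\,dx=-\frac8{\pi^2}\sum_{j\text{ odd}}\frac{1-\cos8\pi(j+1)t}{j(j+2)}\le-\frac12\sin^28\pi t,
$$
where the inequality keeps only the term $j=1$. Because $U_t$ is unitary, it follows that for small $h$ and all $t\in\mathcal T$,
$$
I:=\|\alpha\|^{-2}\int_0^1\big||U_t\alpha|^2-|U_t\beta|^2\big|\,dx\ge\eta^2/4.
$$

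Let $\mu_+$ and $\mu_-$ be the pointwise maximum and minimum of $|U_t\chi_0|/\|\alpha\|$ and $|U_t\chi_1|/\|\alpha\|$. Then $\|\mu_+\|^2+\|\mu_-\|^2=1$. Since $|U_t\alpha|^2-|U_t\beta|^2=4\operatorname{Re}(U_t\chi_0\overline{U_t\chi_1})$, we have $I\le4\int\mu_+\mu_-\le4\|\mu_-\|$. This gives the first inequality.

Let $I'=\|\alpha\|^{-2}\int|U_t\alpha||U_t\beta|$. Cauchy–Schwarz gives $I^2\le(2-2I')(2+2I')$, which implies the second. ∎

In the following statements, $d$ may tend to infinity through any infinite set of dimensions.

**Theorem 3.** *Let $g=0$, $k/\sqrt d\to\infty$ and $k\le d^{O(1)}$. For every $\theta\in(0,1)$ there is $c=c(\theta)>0$ such that the following holds for all large $d$ and every sampling method with budget at most $e^{cd}$.*

*(a) For some continuous $f$ with $|f|\le1$, the output $v$ satisfies*
$$
\|u-v\|_{\mathbb E}\ge(1-\theta)\|u\|,\qquad\text{where}\quad\|u\|\ge\frac{e^{-48\Gamma}}{13k^2}.\tag{3.1}
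$$

*(b) If $\Gamma\to\infty$, then for some continuous $f$ with $|f|\le1$,*
$$
\|u-v\|_{\mathbb E}\ge k^{-2}e^{-(1+\theta)\Gamma}.\tag{3.2}
$$

*Proof.* Put $\eta=\theta/2000$, $\kappa=k^2/\pi^2$, $J=\lfloor\kappa\rfloor$ and $h=20d/k^2$. Since $h\to0$, Lemma 3 applies for large $d$, and
$$
\frac{\|\alpha'\|^2}{\|\alpha\|^2}\le\frac5h=\frac{k^2}{4d},\qquad\|\alpha\|\ge e^{-3h/2}\ge e^{-48\Gamma/d}.\tag{3.3}
$$

**Step 1: The sources.** Let $1\le D\le\eta d$. Split the coordinates into three groups of sizes $D$, $5$ and $d'=d-D-5$.

On the first group, for $F:\{0,1\}^D\to\{\pm1\}$, define
$$
f_F=\sum_{b\in\{0,1\}^D}F(b)\,\chi_{b_1}\otimes\dots\otimes\chi_{b_D}.
$$
Then $f_F\in H_0^1$, $|f_F|=\alpha^{\otimes D}$, and $|\nabla f_F|=|\nabla\alpha^{\otimes D}|$ almost everywhere.

The second group will shift part of the spectrum next to $k^2$. Every integer $j\ge170$ is a sum of five positive squares $n_1(j)^2+\dots+n_5(j)^2$. To see this classical fact, apply the four-square theorem to $j-169$ and use
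$$
169=13^2=12^2+5^2=12^2+4^2+3^2=10^2+8^2+2^2+1^2.
$$
Define
$$
a(y)=\frac1J\sum_{j=170}^J\prod_{i=1}^5\sin(\pi n_i(j)y_i).
$$
Then $|a|\le1$, and $\|P_ja\|^2=\nu:=1/(32J^2)$ for $170\le j\le J$.

On the third group, choose a function $\phi$ and a projection $\Pi$ acting on these coordinates:

- for (a), take $\phi=\alpha^{\otimes d'}$ and let $\Pi$ be the identity;
- for (b), take $\phi=1$ and $\Pi=\Pi_{(1-\eta)k^2}$.

The source is $f=f_F\otimes a\otimes\phi$. Put $f_0=\Pi f$ and $u_0=\Pi u$. Since $\Pi$ commutes with $A$, the function $u_0$ is the solution with source $f_0$.

The number $m_0=\|f_F\|\,\|\Pi\phi\|$ does not depend on $F$. By (3.3) and Lemma 2, for large $d$,
$$
m_0\ge e^{-48\Gamma}\ \text{ in case (a)},\qquad m_0\ge e^{-(1+50\eta)\Gamma}\ \text{ in case (b)}.\tag{3.4}
$$

**Step 2: The spectrum of $f_0$.** Orthogonality gives
$$
\|P_jf_0\|^2=\nu\sum_{l=170}^J\|P_{j-l}(f_F\otimes\Pi\phi)\|^2\le\nu m_0^2\quad\text{for all }j.\tag{3.5}
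$$
By (3.3) and Markov's inequality, at least half of $\|f_F\|^2$ lies on eigenvalues at most $\eta k^2/2$. In both cases, at least half of $\|\Pi\phi\|^2$ lies on eigenvalues at most $(1-\eta)k^2$. For large $d$ we have $(1-\eta/2)k^2\le\pi^2(J-170)$, so $\|P_Jf_0\|^2\ge\nu m_0^2/4$. Since $|k^2-\pi^2J|\le\pi^2$,
$$
\|u_0\|\ge\frac{\sqrt\nu\,m_0}{2\pi^2}\ge\frac{m_0}{12k^2}.\tag{3.6}
$$

**Step 3: Reduction to the unitary group.** Checking on each eigenspace gives
$$
(k^2-A)^{-1}=\int_0^1m(t)U_t\,dt,\qquad m(t)=\frac{2\mathrm i\,e^{2\pi\mathrm i\kappa t}}{\pi(e^{2\pi\mathrm i\kappa}-1)}.
$$
By (2.2), $|m(t)|\le2$. Let $\zeta=\int_{\mathcal T}m(t)U_tf_0\,dt$. The set $[0,1]\setminus\mathcal T$ has measure at most $\eta$. Bessel's inequality, (3.5) and (3.6) yield
$$
\|u_0-\zeta\|^2=\sum_j\Big|\int_{[0,1]\setminus\mathcal T}m(t)e^{-2\pi\mathrm ijt}dt\Big|^2\|P_jf_0\|^2\le4\eta\nu m_0^2\le1600\eta\|u_0\|^2.
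$$

Now allow both $F$ and $v$ to be random. If $\|v\|_{\mathbb E}>2$, then already $\|u-v\|_{\mathbb E}>1\ge\|u_0\|_{\mathbb E}$. So assume $\|v\|_{\mathbb E}\le2$, and set
$$
\delta=\sup_{t\in\mathcal T}\Big|\mathbb E\int_\Omega v\,U_tf_0\,dx\Big|.\tag{3.7}
$$
Because $\Pi\zeta=\zeta$, we have
$$
|\mathbb E\langle\Pi v,u_0\rangle|\le2\delta+40\sqrt\eta\,\|\Pi v\|_{\mathbb E}\|u_0\|_{\mathbb E}.
$$
Expanding $\|u_0-\Pi v\|_{\mathbb E}^2$ and completing the square in $\|\Pi v\|_{\mathbb E}$, we obtain
$$
\|u-v\|_{\mathbb E}^2\ge\|u_0-\Pi v\|_{\mathbb E}^2\ge(1-1600\eta)\|u_0\|_{\mathbb E}^2-4\delta.\tag{3.8}
$$

**Step 4: Random signs.** Take $D=\lfloor\eta d\rfloor$. Let the entries of $F$ be independent uniform signs, as in Bakhvalov's technique for randomized lower bounds (see [15]). Let $v$ be the output of a method with budget $Q$.

Each value of $f$ is determined by one entry of $F$, which we reveal to the method. Fix $x$, and condition on the method's random choices and on the revealed entries. Then $v(x)$ is determined, and all other entries have mean zero. Write $x''$ for the last $d-D$ coordinates and $\Theta=U_t(a\otimes\Pi\phi)$. It follows that
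$$
\big|\mathbb E[v(x)U_tf_0(x)]\big|\le Q\,\mathbb E|v(x)|\ |\Theta(x'')|\prod_{i=1}^D\max_{b\in\{0,1\}}|U_t\chi_b(x_i)|.
$$
Cauchy–Schwarz and Lemma 3 give $\delta\le2Q\rho^D$. With $c=\frac\eta3\ln(1/\rho)$ and $Q\le e^{cd}$, this is at most $e^{-cd}$ for large $d$.

On the other hand, $\Gamma=o(d)$, so (3.4) and (3.6) give $\|u_0\|\ge e^{-o(d)}$. Hence (3.8) implies $\|u-v\|_{\mathbb E}^2\ge(1-\theta)\|u_0\|_{\mathbb E}^2$. Both sides are averages over $F$, so the same inequality holds for some fixed $F$. Together with (3.4) and (3.6), this gives (3.1) and (3.2). In (3.2) the constant factors are absorbed because $\Gamma\to\infty$. ∎

The sources in Theorem 3 need not be small networks. The next theorem shows that the barrier persists when they are, even if the approximating network is chosen with complete knowledge of the solution. The proof is in Appendix B.

**Theorem 4.** *Assume that one-way functions exist. Let $g=0$, $k\le d^{O(1)}$, $\Gamma=O(\ln d)$ and $\theta\in(0,1)$. There are fully connected ReLU networks $f_d$ of polynomial size, with $|f_d|\le1$, such that (3.1) holds for every sequence $v_d$ of networks of polynomial size and all large $d$. If $\Gamma\to\infty$, the same statement holds with (3.2) in place of (3.1).*

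Combining the four theorems gives the thresholds.

**Corollary 1.** *Let $k=k_d\le d^{O(1)}$ be nonresonant, and let $g=0$.*

*(i) The bound $Q(d,k,\varepsilon)\le(d/\varepsilon)^{O(1)}$ holds uniformly in $d$ and $\varepsilon\in(0,1/2]$ if and only if $k=O(\sqrt d)$.*

*(ii) The budget $Q(d,k,d^{-\ell})$ is polynomially bounded for every fixed $\ell>0$ if and only if $k=o(d/\sqrt{\ln d})$.*

*(iii) Assume that one-way functions exist. Then $k=o(d/\sqrt{\ln d})$ is necessary and sufficient for the following property. For every $\ell>0$ and every sequence of fully connected ReLU sources of polynomial size with $|f_d|\le1$, K-HOrderDNNs of polynomial size attain error $d^{-\ell}$ for all large $d$.*

*(iv) Let $\varepsilon=\varepsilon_d$ satisfy $\ln(1/\varepsilon)/\ln d\to\infty$ and $\ln(1/\varepsilon)=o(d)$. Fix $\theta\in(0,1)$ and put*
$$
k_c=d\sqrt{\frac2{\pi\ln(1/\varepsilon)}}.
$$
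*If $k\le(1-\theta)k_c$, then $Q(d,k,\varepsilon)\le\varepsilon^{-2-o(1)}$. If $k\ge(1+\theta)k_c$, then $Q(d,k,\varepsilon)\ge e^{c(\theta)d}$ for large $d$.*

*Proof.* (i) Sufficiency is Theorem 2. If $k/\sqrt d\to\infty$ along a subsequence, then (3.1) shows that some accuracy $e^{-o(d)}$ requires budget $e^{cd}$.

(ii) and (iii). The condition on $k$ says that $\Gamma/\ln d\to\infty$. In that case Theorem 1 applies with $\varepsilon=d^{-\ell}/3$ for large $d$. Otherwise $\Gamma=O(\ln d)$ along a subsequence. There, Theorems 3 and 4 bound the error below by a fixed inverse power of $d$.

(iv) Put $L=\ln(1/\varepsilon)$. In the first case $\Gamma\ge L/(1-\theta)^2$, so Theorem 1 applies with $\varepsilon/2$. In the second case $k/\sqrt d\to\infty$ and $\Gamma\le L/(1+\theta)^2$. Use (3.1) in the dimensions where $\Gamma\le L/50$, and (3.2) in the others. Both lower bounds exceed $\varepsilon$ for large $d$, because $\ln k=o(L)$. ∎

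## 4 Discussion

Our results separate two meanings of "high frequency". The ten-dimensional Helmholtz experiments in [1] have rapidly oscillating solutions, but $k^2=25$ lies below the first eigenvalue $10\pi^2$. Theorem 2 shows that in this regime small data networks always give small solution networks, with no Kolmogorov–Lipschitz hypothesis. A large wavenumber is a different matter. Under the hypothesis of Theorem 4, no choice of depth or order removes the obstruction at polynomial size. That proof uses only (N2), so it also covers the Kolmogorov–Arnold and tensor neural networks compared in [1] whenever they satisfy this evaluation property.

The constructions in [6, 7, 8] treat more general domains, but their stochastic representations converge as the time horizon grows. Ours generally diverges and is stopped at the right time. The mechanism can be described informally. A function with spectrum below $k^2$ has boundary layers of width about $d/k^2$ in most coordinates. The part of the cube outside these layers has volume $e^{-\Theta(d^2/k^2)}$. Bounded sources therefore barely excite the indefinite part of the operator until $k$ is nearly of order $d$.

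Some limitations should be noted. The thresholds are proved for the cube, Dirichlet conditions and the $L^2$ norm. The upper bounds construct networks and do not analyze gradient training. The necessity of $k=O(\sqrt d)$ in Corollary 1(i) is proved for sampling methods only. Theorem 4 is conditional, and unconditional size bounds for networks of unrestricted depth face known barriers from circuit complexity [16].

## 5 Conclusion

We have located the onset of the CoD for the Helmholtz equation on the cube. Bounded sources can be resolved cheaply down to accuracy $\exp(-2d^2/(\pi k^2))$, and the constant in this exponent is optimal. For sampling methods, polynomial cost at all accuracies is equivalent to $k=O(\sqrt d)$, and polynomial cost at all inverse polynomial accuracies is equivalent to $k=o(d/\sqrt{\ln d})$. If one-way functions exist, the latter threshold is also exact for K-HOrderDNNs. Impedance boundary conditions and variable media remain to be studied.

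## Appendix A. Proof of Theorem 2

*Proof.* By Theorem 1, we may assume that $L=\ln(1/\varepsilon)>\Gamma\ge2d/(\pi K_0^2)$. Put $E=2K_0^2d$ and $T=2L/E$. Then $k^2T\le L$, and (2.5) gives
$$
u=\mathbb EZ+\sum_{\pi^2|n|^2\le E}e^{(k^2-\pi^2|n|^2)T}\langle u,e_n\rangle e_n+R,\qquad\|R\|\le e^{L-2L}\|u\|\le K\varepsilon.
$$
The exponential factors in the sum are at most $1/\varepsilon$. The number of terms is at most
$$
e^E\Big(\sum_{j\ge1}e^{-\pi^2j^2}\Big)^d\le e^E\le\varepsilon^{-\pi K_0^4}.
$$
For $x$ uniform in $\Omega$, (2.3) shows that
$$
e_n(x)\Big[g(X_\tau)+\frac{k^2g(X_\tau)-f(x)}{\pi^2|n|^2-k^2}\Big]
$$
is an unbiased estimator of $\langle u,e_n\rangle$, with second moment at most $K^2$. Also $|Z|\le(1+L)K/\varepsilon$. Hence $\varepsilon^{-O(1)}$ samples approximate each of the first two parts of $u$ within $K\varepsilon/2$. This proves the sampling bound.

For the network, treat $\mathbb EZ$ as in Step 3 of the proof of Theorem 1, and use the exact coefficients in the finite sum. Since $2^{d/2}\le\varepsilon^{-O(1)}$, linear splines and (N3) approximate every $e_n$ in the sum to the required accuracy at size $\varepsilon^{-O(1)}$. ∎

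## Appendix B. Proof of Theorem 4

For $F:\{0,1\}^N\to\{\pm1\}$, let $\widehat F(s)=2^{-N}\sum_bF(b)(-1)^{s\cdot b}$. On $\{0,1\}^N$, inner products and the norm $|\cdot|_2$ refer to counting measure, so $|\widehat F|_2=1$.

Call a sequence of real functions $\psi_n$ on Boolean cubes *hard* if, for every $C$,
$$
\sup_w\frac{|\langle w,\psi_n\rangle|}{|w|_2}=n^{-\omega(1)}.
$$
The supremum is over nonzero integer-valued functions computed in binary by circuits of size at most $n^C$.

We use the Goldreich–Levin theorem [17] in the following form. There is a randomized algorithm which, given $\epsilon>0$ and oracle access to $P:\{0,1\}^l\to\{\pm1\}$, runs in time $(l/\epsilon)^{O(1)}$. With probability at least $1/2$, it outputs a list containing every $z$ with $\widehat P(z)\ge\epsilon$.

The next lemma combines this theorem with two known devices: hashing to isolate a preimage [18], and the Fourier duality of Maiorana–McFarland functions (see [19]).

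**Lemma B1.** *If one-way functions exist, there are functions $F_n:\{0,1\}^{N(n)}\to\{\pm1\}$, with $N(n)$ and circuit size at most $n^{O(1)}$, such that $\widehat F_n$ is hard.*

*Proof.* **Step 1: Unique preimages.** Let $H=H_n$ be one-way. Choose $i\in\{0,\dots,n\}$ so that
$$
\Xi=\{\xi:2^{i-1}<|H^{-1}(H(\xi))|\le2^i\}
$$
has density at least $1/(n+1)$. Encode a pair $z=(\xi,M)$, with $M\in\mathbb F_2^{(i+1)\times n}$, as an element of $\{0,1\}^l$. Put $G(z)=(H(\xi),M,M\xi)$.

Let $\mathcal Z$ consist of those $z$ with $\xi\in\Xi$ that are the only preimage of $G(z)$. For fixed $\xi\in\Xi$, a random $M$ produces a collision with probability at most $2^i2^{-i-1}$. Thus $\mathcal Z$ has density at least $1/(2n+2)$.

For any circuit of polynomial size and uniform $z$, the probability that $z\in\mathcal Z$ and the circuit recovers $z$ from $G(z)$ is $n^{-\omega(1)}$. To see this, take independent uniform $\xi',M',b'$. The triple $(H(\xi'),M',b')$ equals each $G(z)$, $z\in\mathcal Z$, with probability at least $2^{-l}/4$. Running the circuit on this triple therefore inverts $H$ with at least a quarter of that probability.

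**Step 2: A hard part.** Let $F^0(z,y)=(-1)^{G(z)\cdot y}$. Then
$$
\widehat{F^0}(s,s')=2^{-l}\sum_{z:\,G(z)=s'}(-1)^{s\cdot z}.
$$
Write $\widehat{F^0}=\psi+\psi'$, where $\psi$ is the restriction to $s'\in G(\mathcal Z)$. Then $|\psi|_2^2=2^{-l}|\mathcal Z|$, so $|\psi'|_2^2\le1-1/(2n+2)$.

We claim that $\psi$ is hard. Otherwise, for infinitely many $n$, some nonzero $w$ of polynomial circuit size satisfies $\langle w,\psi\rangle\ge\epsilon|w|_2$ with $\epsilon=n^{-O(1)}$. Put $V=2^lw(s,G(z))/|w|_2$. For uniform $s$ and $z$,
$$
\mathbb E[\mathbf 1_{\mathcal Z}V(-1)^{s\cdot z}]\ge\epsilon,\qquad\mathbb E[\mathbf 1_{\mathcal Z}V^2]\le1.
$$
Clipping $V$ to $[-2/\epsilon,2/\epsilon]$ reduces the first expectation by at most $\epsilon/2$. Multiply by $\epsilon/2$, round randomly to $\pm1$ with bias at most $\epsilon^2/8$, and fix the best random bits. With $|w|_2$ hardwired to polynomially many digits, this gives a circuit $P$ of polynomial size such that
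$$
\mathbb E[\mathbf 1_{\mathcal Z}P(s,G(z))(-1)^{s\cdot z}]\ge\epsilon^2/8.
$$
Hence, on a subset of $\mathcal Z$ of density at least $\epsilon^2/16$, the Fourier coefficient of $P(\cdot,G(z))$ at $z$ is at least $\epsilon^2/16$. Run the Goldreich–Levin algorithm and test each candidate with $G$. This recovers each such $z$ with probability at least $1/2$. After fixing its random bits, it contradicts Step 1.

**Step 3: Amplification.** Let $F_n=(F^0)^{\otimes m}$ with $m=n^2$. Then
$$
\widehat F_n=\sum_{j=1}^m\psi'^{\otimes(j-1)}\otimes\psi\otimes(\widehat{F^0})^{\otimes(m-j)}+\psi'^{\otimes m}.
$$
The last term has norm at most $e^{-n^2/(4n+4)}$. Up to the order of the variables, every other term is $\psi\otimes\varphi$ with $|\varphi|_2\le1$. Fixing inputs does not enlarge a circuit, so
$$
|\langle w,\psi\otimes\varphi\rangle|\le n^{-\omega(1)}\sum_y|\varphi(y)|\,|w(\cdot,y)|_2\le n^{-\omega(1)}|w|_2.
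$$
Summing over $j$ proves the lemma. ∎

*Proof of Theorem 4.* Since $\Gamma=O(\ln d)$, we have $k/\sqrt d\to\infty$. We reuse Steps 1–3 of the proof of Theorem 3, with a deterministic $F$.

**Step 1: Choice of signs.** Take $n=\lfloor d^{c_0}\rfloor$, with $c_0>0$ so small that $N=N(n)\le d^{1/4}$. Put $r=\lfloor\sqrt d\rfloor$ and $D=Nr$. Then $D\le\eta d$ for large $d$. Divide the $D$ bits into $N$ blocks of length $r$, and let $F$ be $F_n$ applied to the $N$ block parities.

By (3.4) and (3.6), $\|u_0\|\ge d^{-O(1)}$. Let $v$ be a network of polynomial size with $\|v\|\le2$. We will show that the quantity (3.7) satisfies $\delta=d^{-\omega(1)}$.

Fix $t\in\mathcal T$. The functions $\Psi_0=(U_t\alpha/\|\alpha\|)^{\otimes r}$ and $\Psi_1=(U_t\beta/\|\alpha\|)^{\otimes r}$ are orthonormal. Expanding $F_n$ in characters gives
$$
U_tf_0=\|f_F\|\sum_{s\in\{0,1\}^N}\widehat F_n(s)\,\Psi_{s_1}\otimes\dots\otimes\Psi_{s_N}\otimes\Theta,\tag{B1}
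$$
where $\Theta=U_t(a\otimes\Pi\phi)$. Both $\|f_F\|$ and $\|\Theta\|$ are at most $1$.

**Step 2: Disjoint supports.** Define the disjoint sets
$$
E_0=\{|\Psi_0|\ge|\Psi_1|,\ |\Psi_0|\ge2^{-d}\},\qquad E_1=\{|\Psi_1|>|\Psi_0|,\ |\Psi_1|\ge2^{-d}\}.
$$
By Lemma 3,
$$
\|\Psi_b-\Psi_b\mathbf 1_{E_b}\|^2\le\int|\Psi_0||\Psi_1|+4^{-d}\le\rho^r+4^{-d}.
$$
Consider the two linear maps $\mathbb C^2\to L^2$ that send the $b$-th basis vector to $\Psi_b$ and to $\Psi_b\mathbf 1_{E_b}$, respectively. Both are contractions. By telescoping, their $N$-th tensor powers differ in norm by at most
$$
N\sqrt{2(\rho^r+4^{-d})}=d^{-\omega(1)}.
$$
Let $\Phi$ be (B1) with every $\Psi_b$ replaced by $\Psi_b\mathbf 1_{E_b}$. Then $\|U_tf_0-\Phi\|=d^{-\omega(1)}$, and it remains to bound $\int v\Phi$.

**Step 3: From the network to a circuit.** For $1\le j\le N$ and $b\in\{0,1\}$, draw $Y_{j,b}\in(0,1)^r$ with density $|\Psi_b|^2$. Draw $x''$ uniformly from $(0,1)^{d-D}$. All draws are independent. Put
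$$
\lambda_{j,b}=\frac{\mathbf 1_{E_b}(Y_{j,b})}{\overline{\Psi_b(Y_{j,b})}},\qquad w(s)=v(Y_{1,s_1},\dots,Y_{N,s_N},x'')\prod_{j=1}^N\lambda_{j,s_j}.
$$
Direct integration gives
$$
\int v\Phi=\|f_F\|\,\mathbb E\Big[\Theta(x'')\sum_s\widehat F_n(s)w(s)\Big].\tag{B2}
$$
Since $E_0$ and $E_1$ are disjoint, it also gives
$$
\mathbb E|w|_2^2=\sum_s\int_{E_{s_1}\times\dots\times E_{s_N}\times(0,1)^{d-D}}v^2\le4.\tag{B3}
$$

For a fixed realization, $w$ is specified by $v$, by $2N+1$ points, and by $2N$ constants of modulus at most $2^d$. By (N2), its real and imaginary parts are within $2^{-d}$ in $|\cdot|_2$ of rescaled integer-valued functions of circuit size $d^{O(1)}=n^{O(1)}$. This size bound depends neither on the realization nor on $t$. Lemma B1 therefore gives, uniformly,
$$
\Big|\sum_s\widehat F_n(s)w(s)\Big|\le d^{-\omega(1)}(|w|_2+1).
$$
By (B2), (B3) and Cauchy–Schwarz, $\delta=d^{-\omega(1)}$. Now (3.8) gives $\|u-v\|^2\ge(1-\theta)\|u_0\|^2$ for large $d$. As before, this inequality is immediate when $\|v\|>2$.

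**Step 4: The source as a network.** The source is
$$
f=F\big(\mathbf 1_{x_1>1/2},\dots,\mathbf 1_{x_D>1/2}\big)\cdot(\alpha^{\otimes D}\otimes a\otimes\phi).
$$
Replace each indicator by a steep ramp. Implement the circuit for $F$ with the gates $\sigma(x+y-1)$ and $1-x$. Approximate the remaining factors and their product by (N3), and clip the result to $[-1,1]$.

For any fixed $C$, this gives a ReLU network $f_d$ of polynomial size with $\|f-f_d\|\le d^{-C}$. It does not depend on $v$. By (2.2), the solution changes by at most $d^{-C}$, which is $o(\|u_0\|)$ if $C$ is large enough. Since $\sqrt{1-\theta}>1-\theta$, the estimates (3.4) and (3.6) give (3.1) in case (a) and (3.2) in case (b) for the source $f_d$. ∎
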